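\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{The Critical Rate of Poisson Pulsing Attacks in Decentralized Networked Control with Stochastic Network Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the rate of Poisson pulsing denial-of-service (Pp-DoS) attacks that an emulation design can be guaranteed to tolerate over multiple delayed networks. As in the model of Zhang, Jin and Su, the delays are independent and identically distributed, whatever the load, and a packet is lost if a pulse occurs during its flight. We allow unbounded delays and several packets in flight. The closed loop is assumed to satisfy a dissipation inequality in which the error of each network is measured by a norm, with a growth constant $L$ and a gain $\gamma$. We give an explicit threshold $\Gamma(\lambda,d,L)$, expressed by an entropy integral, where $\lambda$ is the attack rate and $d$ is the least possible delay. If $\gamma<\Gamma$ in every network, then a decentralized round-robin event-triggered strategy, with a sufficiently small positive minimum inter-transmission time, yields exponential decay in the mean and uniform global asymptotic stability in probability. If $\gamma>\Gamma$, then a planar differential inclusion with the same constants has an almost surely diverging solution under every strategy that transmits samples and holds the newest one. Hence every attack rate is tolerable when $d=0$. For $d>0$ there is a finite critical rate, asymptotic to $d^{-1}\ln(1/d)$ as $d\to0$. Restricting the closed loop to Lipschitz differential equations changes this rate by an amount that stays bounded as $d\to0$.
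\end{abstract}

\begin{IEEEkeywords}
Event-triggered strategy, stochastic network delay, denial-of-service attack, Poisson process, entropy integral.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{N}{etworked} control loops are often designed by emulation. The controller is chosen first, and the network is then required to preserve its stability \cite{NT,CTN}. This approach covers small delays \cite{HTWN}, decentralized event-triggering \cite{DBH}, and denial-of-service (DoS) attacks of deterministic \cite{DTDH} or stochastic \cite{LTS,ZJS1} type. Zhang, Jin and Su \cite{ZJS} combined multiple networks, stochastic delays and Poisson pulsing DoS (Pp-DoS) attacks. Their main theorem \cite[Thm.~3]{ZJS} asserts uniform global asymptotic stability in probability (UGASp). It requires that every delay be shorter than the inter-transmission time, that the attack rate satisfy $\lambda\tau_{miet}^{1}<\varpi^0/(\varpi^0+\varpi^1)$, and that several further tradeoffs hold. Here $\tau^1_{miet}$ is the waiting time after a loss, and $\varpi^0,\varpi^1$ are decay and growth rates of a Lyapunov function.

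Related work treats parts of this problem. Random transmission times and dropouts are studied in \cite{HT,TN,Ren}. Conditions that depend on the delay distribution are given in \cite{SGTN} and, for event-triggered platoons with bounded delays, in \cite{AJPM}. Large delays are allowed in \cite{YC}, provided that they are bounded and preserve the packet order. These works give sufficient conditions for particular transmission rules. To our knowledge, none identifies the attack rate beyond which no rule can be guaranteed to work. This paper finds that rate.

Our first contribution is a stability theorem without the small-delay assumption. The tradeoffs of \cite{ZJS} are replaced by one inequality per network,
\[
\gamma_i<\Gamma(\lambda_i,d_i,L_i),
\]
together with a sufficiently small positive minimum inter-transmission time. Here $L_i,\gamma_i$ are the emulation constants, $d_i$ is the left endpoint of the support of the delay law, and $\Gamma$ is given in (\ref{Gamma}). The delays need no moments, packets may be reordered, and one attack may hit several networks at once. The conclusion improves from UGASp to exponential bounds in the mean and in probability, with constants that do not deteriorate with the number of networks. The strategy uses round-robin access and repeats each sample until it is acknowledged. For a prescribed inter-transmission time and small delays, we also give an explicit sufficient condition that covers the try-once-discard (TOD) protocol.

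Our second contribution is the converse. If $\gamma>\Gamma$, then some planar closed loop with the same constants cannot be stabilized by any strategy that transmits samples and holds the newest one, even if the strategy observes the attack. This closed loop is a differential inclusion, as allowed by the stochastic hybrid formalism of \cite{Teel}, and its diverging solution reacts to the pulses. Under a slightly stronger inequality, we obtain the same conclusion for a globally Lipschitz differential equation.

Our third contribution is the resulting description of the critical rate. It is argued in \cite{ZJS} that the attack frequency must be limited. Once packets may overlap, such a limit is needed for the class considered here exactly when $d>0$. For small $d$ we locate the critical rate within an interval of length about $2(L+\gamma)$, while the rate itself grows like $d^{-1}\ln(1/d)$.

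Several tools are borrowed. The dissipation inequality comes from \cite{CTN,HTWN,DBH} and the dynamic triggering variable from \cite{Girard,DBH}. Treating the network as an operator with a gain follows \cite{NT,KL,TN}. Lemma~2 is a convolution form of the entropy identity of $H_\infty$ theory \cite{MG}, and the storage in Lemma~3 is modeled on the required supply of \cite{Willems}. The new observation is that a pulse erases everything in flight, so the infinite-dimensional state of the network collapses to one number. This reduces the exact stochastic gain to a scalar optimization. No result of \cite{ZJS} is used in the proofs.

Section~\ref{s2} describes the networks, the attacks and the strategies. Section~\ref{s3} bounds the network-induced error, states the constraints, and proves the stability theorem and its converses. Section~\ref{s4} gives numerical examples, and Section~\ref{s5} concludes.

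\section{Preliminaries}\label{s2}

\subsection{Notations}

Let $\bar N:=\{1,\dots,N\}$, $a_+:=\max\{a,0\}$ and $0^0:=1$. The Euclidean norm is $|\cdot|$, the distance to a set $\mathcal A$ is $|\cdot|_{\mathcal A}$, and $\partial V$ is Clarke's generalized gradient \cite{Clarke}. Deterministic functions on $[0,\infty)$ are extended by zero. For such functions, $\|\cdot\|_p$ is the $L^p$ norm, $*$ is convolution, $\check f(t):=f(-t)$, and $\mathsf Ff(\omega):=\int e^{-\mathrm i\omega t}f(t)\,dt$. The network index $i$ is dropped when only one network is discussed.

\subsection{Stochastic Formalism}

All processes are defined on a probability space with a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions. An \emph{input} is a nonnegative progressively measurable process that is bounded by a deterministic constant on each bounded interval. For $\alpha\ge0$ and a bounded stopping time $S$, write
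\begin{equation}\label{norm}
\|u\|^2:=\E\int_0^Se^{\alpha t}u(t)^2\,dt .
\end{equation}
Inequalities in this norm are asserted for every bounded stopping time $S$, unless $S$ is specified.

\subsection{Networked Control Configuration}

Let $x:=(x_p,x_c)$ collect the plant and controller states, with $x_p=(x_{p1},\dots,x_{pN})$. Network $\mathcal N_i$ carries $x_{pi}$. The controller holds a right-continuous, piecewise constant copy $\hat x_{pi}$, and the error is $e_i:=\hat x_{pi}-x_{pi}$. The closed loop is
\begin{equation}\label{loop}
\dot x\in F(x,e),
\end{equation}
where $F$ is outer semicontinuous and locally bounded, with nonempty convex values. The plant and controller of \cite{ZJS} give the single-valued map
\[
F(x,e)=\big(f_p(x_p,g_c(x_c,x_p+e)),\,f_c(x_c,x_p+e)\big).
\]
A solution is an adapted, locally absolutely continuous process that satisfies (\ref{loop}) almost everywhere up to its escape time. Initial values are deterministic, and the networks are initially empty.

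The vector $x_{pi}$ is divided among $\ell_i$ nodes, and a packet carries the block of one node. Let $P_m$ be the projection onto the block of node $m$. Errors in $\mathcal N_i$ are measured by a norm $W_i$ that does not increase when some blocks are set to zero, for example the Euclidean norm.

\subsection{Pp-DoS Attack}

A packet sent at time $t$ with delay $\tau$ is delivered at $t+\tau$ if its network suffers no pulse in $(t,t+\tau]$. Otherwise it is lost.

\textbf{Assumption 1.} For each $i\in\bar N$, the pulses on $\mathcal N_i$ form an adapted Poisson process of rate $\lambda_i>0$. The delays are i.i.d.\ with law $\mu_i$ on $[0,\infty)$ and are independent of these pulses. Deliveries are adapted. For each $r\ge0$, the pulses on $\mathcal N_i$ after $r$ and the delays of its packets sent after $r$ are jointly independent of $\F_r$.

Different networks need not be independent. We call $d_i:=\min\operatorname{supp}\mu_i$ the \emph{least delay}.

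\subsection{Triggered Strategy}

Network $\mathcal N_i$ may transmit only in the slots $t^i_j:=t^i_0+jh_i$, $j\ge0$, where $0<t^i_0\le h_i$. Thus $h_i$ is a minimum inter-transmission time, and Zeno behavior cannot occur. The triggering threshold is
\begin{equation}\label{chi}
\theta_i:=\sqrt{\sigma_i\chi_i},\qquad \dot\chi_i=-\rho\chi_i+\varrho_i(x_{pi}),\qquad\chi_i(0)\ge0 .
\end{equation}
Here $\sigma_i>0$ is a design parameter, and $\rho>0$ and $\varrho_i\ge0$ come from Assumption~2 below. Each network uses one of two strategies.

\emph{Strategy A (any delay law).} The slots are given to the nodes in round-robin order. Each node keeps its block of a register $\bar x$. Initially $\bar x=\hat x_p(0)$, and this content counts as acknowledged. In its slot, node $m$ takes two steps.
\begin{enumerate}
\item If $W(P_m(\bar x-x_p))>\theta/\ell$, it overwrites its block with a current, time-stamped sample.
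\item It sends its block, unless that content has already been acknowledged.
\end{enumerate}
For each node, the controller holds the received sample with the latest stamp. Acknowledgements may be delayed or lost.

\emph{Strategy B (small delays).} Suppose that $\mu([0,\bar\tau])=1$ for some $\bar\tau<h$, and that deliveries are acknowledged before the next slot. Let $\Pi$ be a measurable protocol map with $W(\Pi(j,e))\le aW(e)$ for some $a\in[0,1)$. A packet is sent at $t_j$ if and only if $W(e(t_j))>\theta(t_j)$. On its delivery, $\hat x_p$ becomes $x_p(t_j)+\Pi(j,e(t_j))$. One-packet transmission has $a=0$. TOD with the Euclidean norm has $a=\sqrt{(\ell-1)/\ell}$ \cite{NT}.

For the analysis, a delay $\tau_j$ is attached to every slot, used or not, and Assumption~1 is understood for this sequence. Slot $t_j$ is \emph{cleared} at time $t_j+\tau_j$ if there is no pulse in $(t_j,t_j+\tau_j]$.

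\section{Mathematical Formulation}\label{s3}

Fix a network. For $0\le r\le t$, let $n(r,t)$ be the number of slots later than $r$ that have been cleared by time $t$. Under Strategy A, let $n_m(r,t)$ count those that belong to node $m$. Define
\begin{equation}\label{kernel}
k(r,t):=\begin{cases}\one\{\min_mn_m(r,t)=0\},&\text{Strategy A},\\ a^{n(r,t)},&\text{Strategy B},\end{cases}
\qquad \T u(t):=\int_0^tk(r,t)u(r)\,dr .
\end{equation}
The kernel takes values in $[0,1]$, is nondecreasing in $r$, and is nonincreasing in $t$. By Assumption~1, $k(r,\cdot)$ is independent of $\F_r$.

\textbf{Proposition 1.} Along any solution, $w:=W(e)$ and $u:=W(\dot x_p)$ satisfy $w\le\T u+\xi$, where
\begin{equation}\label{xi}
\xi(t):=k(0,t)w(0)+\Big(\sigma\chi(t)+\sigma\rho\int_0^tk(r,t)^2\chi(r)\,dr\Big)^{1/2}.
\end{equation}

\textbf{Proof:} Since $\dot\chi\ge-\rho\chi$, for $s\le t$ we have
\begin{equation}\label{back}
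\chi(s)\le\chi(t)+\rho\int_s^t\chi(r)\,dr .
\end{equation}

Under Strategy A, let $s_m$ be the latest slot of node $m$ cleared by time $t$, with $s_m:=0$ if there is none. The register content just after $s_m$ was either sent in that slot or already acknowledged, so the controller has it at time $t$. No later content has arrived. Hence
\[
P_me(t)=P_m\big(\bar x(s_m)-x_p(s_m)\big)-\int_{s_m}^tP_m\dot x_p(r)\,dr .
\]
Sum over $m$, and note that $k(r,t)=1$ for $r\ge\min_ms_m$. The sum of the integrals has norm at most $\T u(t)$. The remaining terms with $s_m=0$ have a sum of norm at most $k(0,t)w(0)$. Each other term has norm at most $\theta(s_m)/\ell$, and (\ref{back}) gives the claim.

Under Strategy B, let $s_1<\dots<s_n$ be the slots cleared by time $t$; the case $n=0$ is immediate. Let $w_j$ be the value of $w$ just before $s_j$, and put $s_{n+1}:=t$ and $w_{n+1}:=w(t)$. Then $w_1\le w(0)+\int_0^{s_1}u$. Whether or not slot $s_j$ was used,
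\[
w_{j+1}\le\max\{aw_j,\theta(s_j)\}+\int_{s_j}^{s_{j+1}}u(r)\,dr .
\]
Iteration gives $w(t)\le k(0,t)w(0)+\T u(t)+\max_ja^{n-j}\theta(s_j)$. Apply (\ref{back}), using $k(r,t)\ge a^{n-j}$ for $r\ge s_j$. \qed

Let $\mathcal E$ be the compact target set for $x$, and put $z:=(x,e,\chi)$ and $\mathcal A:=\mathcal E\times\{0\}\times\{0\}$.

\textbf{Definition 1} (cf.\ \cite{Teel,ZJS}). The set $\mathcal A$ is UGASp if almost surely no solution escapes in finite time, and the following statements hold uniformly over the solutions with $|z(0)|_{\mathcal A}\le\delta$.

(a1) For all $\varepsilon,p>0$ there is $\delta>0$ such that $\Prob(\sup_t|z(t)|_{\mathcal A}\le\varepsilon)\ge1-p$.

(a2) For all $\delta,p>0$ there is $\varepsilon>0$ such that the same inequality holds.

(b) For all $\delta,\varepsilon,p>0$ there is $T$ such that $\Prob(\sup_{t\ge T}|z(t)|_{\mathcal A}<\varepsilon)\ge1-p$.

The number of transmissions and updates up to time $t$ is at most affine in $t$, so ordinary time can replace hybrid time in (b).

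\subsection{Constraints}

\textbf{Assumption 2.} There are a locally Lipschitz function $V$, functions $\underline c,\overline c\in\mathcal K_\infty$, continuous functions $\varrho_i\ge0$, and constants $\rho,\gamma_i>0$ and $L_i\ge0$ such that $\underline c(|x|_{\mathcal E})\le V(x)\le\overline c(|x|_{\mathcal E})$ and
\begin{equation}\label{diss}
\langle\upsilon,f\rangle\le-\rho V(x)+\sum_{i=1}^N\Big[\gamma_i^2W_i(e_i)^2-\big(W_i(f_{pi})-L_iW_i(e_i)\big)_+^2-\varrho_i(x_{pi})\Big]
\end{equation}
for all $x$, $e$, $\upsilon\in\partial V(x)$ and $f\in F(x,e)$. Here $f_{pi}$ is the component of $f$ that corresponds to $x_{pi}$.

Inequality (\ref{diss}) follows from item 6) of \cite[Assumption~4]{ZJS} and the bound $W_i(f_{pi})\le L_iW_i(e_i)+H_i$, which is the usual way to verify item 4) there. Unlike \cite{ZJS}, we take $W_i$ to be a fixed norm, independent of the transmission counter and the mode.

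We now define the threshold. For $\lambda,D>0$ and $L\ge0$, put
\[
K(s):=\frac{1-e^{-sD}}{s},\qquad G(s):=\frac{K(s)}{1-LK(s)} .
\]
If $LK(\lambda/2)<1$, let $\bar c:=G(\lambda/2)^{-2}$ and
\begin{equation}\label{Gamma}
I(c):=-\frac1{2\pi}\int_{\R}\ln\Big(1-c\,\big|G(\tfrac\lambda2+\mathrm i\omega)\big|^2\Big)d\omega,\qquad
\Gamma(\lambda,D,L):=\Big(\sup_{0\le c<\bar c}\big[c-\lambda I(c)\big]\Big)^{1/2}.
\end{equation}
If $LK(\lambda/2)\ge1$, put $\Gamma:=0$. Finally, put $\Gamma(\lambda,0,L):=\infty$.

When $LK(\lambda/2)<1$, define
\begin{equation}\label{g}
g_0(t):=e^{-\lambda t/2}\one_{[0,D)}(t),\qquad g:=\sum_{n\ge1}L^{n-1}g_0^{*n}.
\end{equation}
Then $g$ is nonnegative and bounded, $\|g\|_1=G(\lambda/2)$, and $\mathsf Fg(\omega)=G(\lambda/2+\mathrm i\omega)$. Moreover, $|\mathsf Fg(\omega)|\le2/[|\omega|(1-LK(\lambda/2))]$. By dominated convergence, $I(c)$ is continuous in $(\lambda,D)$ wherever it is defined. As $D\to0$, both $\|g\|_1$ and $\|g\|_2$ tend to zero, and $I(c)\le c\|g\|_2^2/(1-c\|g\|_1^2)$. Therefore $\Gamma(\lambda,D,L)\to\infty$ as $D\to0$.

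\textbf{Condition 1.} Network $\mathcal N_i$ uses Strategy A, $\gamma_i<\Gamma(\lambda_i,d_i,L_i)$, and $h_i\le h_i^*$. The constant $h_i^*>0$ is constructed in Proposition~2.

\textbf{Condition 2.} Network $\mathcal N_i$ uses Strategy B. With $\varpi_i:=1-(1-a_i^2)\int e^{-\lambda_i\tau}\mu_i(d\tau)$, there is $b>0$ such that $\varpi_ie^{bh_i}<1$ and
\begin{equation}\label{cond2}
(L_i+\gamma_i)^2\left(\frac{(1-\varpi_i)e^{b(h_i+\bar\tau_i)}}{1-\varpi_ie^{bh_i}}-1\right)<b^2 .
\end{equation}

Condition~1 is the sharp one. Condition~2 is only sufficient, and is intended for a prescribed $h_i$. Both are analyzed with the next three lemmas.

\textbf{Lemma 1.} Let $k(r,t)\in[0,1]$ be jointly measurable and independent of $\F_r$. Suppose that
\begin{equation}\label{mom}
\sup_{r\ge0}\int_0^\infty e^{bs}\,\E\big[k(r,r+s)^2\big]\,ds\le M .
\end{equation}
If $0\le\alpha<b$, then $\|\int_0^{\cdot}k(r,\cdot)u(r)\,dr\|^2\le\frac{M}{b-\alpha}\|u\|^2$ for every input $u$.

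\textbf{Proof:} The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
e^{\alpha t}\Big(\int_0^tk(r,t)u(r)\,dr\Big)^2\le\frac1{b-\alpha}\int_0^te^{b(t-r)}k(r,t)^2e^{\alpha r}u(r)^2\,dr .
\end{equation}
Multiply by $\one\{t<S\}$, which is at most $\one\{r<S\}$. Then integrate in $t$ and take expectations, using that $u(r)\one\{r<S\}$ is $\F_r$-measurable. \qed

\textbf{Lemma 2.} Let $g$ be given by (\ref{g}), and let $0\le c<\bar c$. For every $H\in L^2(0,\infty)$,
\begin{equation}\label{ent}
c\|g+g*H\|_2^2-\|H\|_2^2\le I(c).
\end{equation}
Equality holds for some bounded nonnegative $H_c\in L^2(0,\infty)$.

\textbf{Proof:} The function $R:=c\,g*\check g$ is even, nonnegative, bounded and continuous, with $\|R\|_1<1$. So $m:=\sum_{n\ge1}R^{*n}/n$ converges uniformly and in $L^1$. Its transform $-\ln(1-c|\mathsf Fg|^2)$ is integrable, and Fourier inversion gives $m(0)=I(c)$. Put $m_0:=m\one_{(0,\infty)}$ and
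\[
q:=-\sum_{n\ge1}\frac{(-m_0)^{*n}}{n!},\qquad H_c:=\sum_{n\ge1}\frac{m_0^{*n}}{n!}\ge0 .
\]
Both series converge uniformly and in $L^1$. Their terms with $n\ge2$ are continuous and vanish at $0$. Thus $q$ is continuous on $(0,\infty)$, with $q(0^+)=I(c)$. Also,
\[
1-\mathsf Fq=e^{-\mathsf Fm_0}=(1+\mathsf FH_c)^{-1},\qquad|1-\mathsf Fq|^2=e^{-\mathsf Fm}=1-c|\mathsf Fg|^2 .
\]
The last identity says that $R=q+\check q-q*\check q$. Hence $R=q-q*\check q$ on $(0,\infty)$, and letting $t\downarrow0$ gives $c\|g\|_2^2=I(c)-\|q\|_2^2$. By Plancherel's theorem,
\begin{align*}
c\|g+g*H\|_2^2&=c\|g\|_2^2+2\langle R,H\rangle+c\|g*H\|_2^2\\
&=I(c)-\|q\|_2^2+2\langle q,H-q*H\rangle+\|H\|_2^2-\|H-q*H\|_2^2\\
&=I(c)+\|H\|_2^2-\|H-q*H-q\|_2^2 .
\end{align*}
The final square vanishes for $H=H_c$. \qed

Next consider an ideal network that has constant delay $D>0$ and transmits continuously. Define
\[
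Y_r^D:=\min\{s\ge D:\text{there is no pulse in }(r+s-D,r+s]\},\qquad
\T^Du(t):=\int_0^t\one\{Y_r^D>t-r\}\,u(r)\,dr .
\]
The following lemma shows that $1/\Gamma$ is the exact gain of this network.

\textbf{Lemma 3.} Write $y:=\T^Du$ and $H:=(u-Ly)_+$.

(a) If $0<\gamma<\Gamma(\lambda,D,L)$, then there is $\alpha_0>0$ such that $\gamma\|y\|\le\|H\|$ for every input $u$ and every $\alpha\in[0,\alpha_0]$.

(b) If $\gamma>\Gamma(\lambda,D,L)$, then there are $B>0$ and an input $u$, which is a nonanticipative function of the pulses alone, such that $\E\int_0^B(\gamma^2y^2-H^2)\,dt>0$.

\textbf{Proof:} Let $T$ be $0$ or a pulse time. Each instant $r+Y^D_r$ ends a pulse-free window of length $D$, so none lies in $[T,T+D)$. It follows that $y$ is continuous at the pulses and that, until the next pulse,
\[
y(T+t)=y(T)\one\{t<D\}+\int_{(t-D)_+}^tu(T+r)\,dr .
\]
Put $y_T(t):=e^{-\lambda t/2}y(T+t)$, and define $H_T$ in the same way. Suppose that $LK(\lambda/2)<1$. Solving this convolution equation and using $g\ge0$ gives, until the next pulse,
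\begin{equation}\label{cycle}
0\le y_T\le y(T)g+g*H_T,
\end{equation}
with equality on the right if $u\ge Ly$.

(a) Choose $c<\bar c$ with $c-\lambda I(c)>\gamma^2$. By continuity, there is $\lambda'=\lambda-\alpha_0\in(0,\lambda)$ such that the integral $I(c)$, computed with $\lambda'$ in place of $\lambda$, is defined and has a value $I'$ with $c-\lambda I'\ge\gamma^2$. Let $T$ be the last pulse in $[0,t]$, or $0$ if there is none, and define
\[
Q(t):=e^{\lambda'(t-T)}\Big[I'y(T)^2+\int_T^te^{-\lambda'(r-T)}\big(H(r)^2-cy(r)^2\big)dr\Big].
\]
Use (\ref{cycle}) and (\ref{ent}) with $\lambda'$, after truncating $H_T$ at $t-T$. By causality and homogeneity, they give $Q(t)\ge0$.

The process $Q$ starts at $0$ and is bounded by a deterministic constant on each bounded interval. Between pulses, $\dot Q=\lambda'Q+H^2-cy^2$. At a pulse, $Q$ jumps to $I'y^2$. Since the pulses have compensator $\lambda\,dt$,
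\[
0\le\E\big[e^{\alpha S}Q(S)\big]=\E\int_0^Se^{\alpha t}\big[(\alpha-\alpha_0)Q+H^2-(c-\lambda I')y^2\big]dt\le\|H\|^2-\gamma^2\|y\|^2 .
\]

(b) Suppose first that $LK(\lambda/2)\ge1$. Replace $L$ by a smaller $L'\ge0$ with $0<1/K(\lambda/2)-L'<\gamma$. Then $\Gamma(\lambda,D,L')<\gamma$, and an input that works for $L'$ also works for $L$. So we may assume $LK(\lambda/2)<1$.

Choose $0<\delta\le\gamma^2-\Gamma^2$ such that $\bar c/\delta$ is not an integer. Put $c_j:=j\delta$, and let $n$ be the first index with $c_n>\bar c$. By (\ref{Gamma}),
\begin{equation}\label{iter}
c_{j+1}\le\gamma^2+\lambda I(c_j),\qquad0\le j<n .
\end{equation}
Since $\|g*\one_{[0,s]}\|_2^2/s\to\|g\|_1^2=1/\bar c$ as $s\to\infty$, we can fix $s$ with $c_n\|g*\one_{[0,s]}\|_2^2>s$.

Label the first $n$ inter-pulse intervals $n,n-1,\dots,1$, in this order. On them take $u=Ly+H$, where $H_T=\one_{[0,s]}$ on interval $n$ and $H_T=y(T)H_{c_j}$ on interval $j<n$. Afterwards take $u=0$. Then $u$ is an input.

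Each interval has an exponential length of rate $\lambda$. Extend $y_T$ to $[0,\infty)$ as $y(T)g+g*H_T$. Given $\F_T$, the integrals of $y^2$ and $H^2$ over the interval have means $\|y_T\|_2^2$ and $\|H_T\|_2^2$. The value of $y^2$ at its end has mean $\lambda\|y_T\|_2^2$. In particular, $\E\int_0^\infty H^2dt<\infty$.

For $0\le j<n$, we claim that the conditional mean of $\int(\gamma^2y^2-H^2)$, taken from the start $T$ of interval $j$ onwards, is at least $I(c_j)y(T)^2$. Here $j=0$ denotes the final period with $u=0$, for which the claim is clear. If the claim holds for $j-1$, then by (\ref{iter}) and Lemma~2 the mean for $j$ is at least
\[
y(T)^2\Big[\big(\gamma^2+\lambda I(c_{j-1})\big)\|g+g*H_{c_j}\|_2^2-\|H_{c_j}\|_2^2\Big]\ge I(c_j)y(T)^2 .
\]
The same step on interval $n$, where $y(0)=0$, gives
\[
\E\int_0^\infty(\gamma^2y^2-H^2)\,dt\ge c_n\|g*\one_{[0,s]}\|_2^2-s>0 .
\]
Monotone convergence now gives a finite $B$. \qed

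\subsection{Stability Guarantee}

We use the following observation twice. Let $y,w,\xi\ge0$ satisfy $w\le y+\xi$. Then $(u-Ly)_+\le(u-Lw)_++L\xi$, so for any $\bar\gamma>0$,
\begin{equation}\label{pert}
\bar\gamma\|y\|\le\|(u-Ly)_+\|\quad\Longrightarrow\quad\bar\gamma\|w\|\le\|(u-Lw)_+\|+(L+\bar\gamma)\|\xi\| .
\end{equation}

\textbf{Proposition 2.} Let Assumption~1 hold, and let a network satisfy Condition~1 or Condition~2. Then there are $b,M>0$, $\alpha_0\in(0,b/2]$ and $\bar\gamma>\gamma$ such that the kernel (\ref{kernel}) satisfies (\ref{mom}) and
\begin{equation}\label{gain}
\bar\gamma\|\T u\|\le\|(u-L\T u)_+\|
\end{equation}
for every input $u$ and every $\alpha\in[0,\alpha_0]$. These constants and $h^*$ depend only on the data of that network.

\textbf{Proof:} Consider Condition~1. Choose $\gamma_1\in(\gamma,\Gamma(\lambda,d,L))$. By the properties noted after (\ref{g}), there is $D>d$ with $\gamma_1<\Gamma(\lambda,D,L)$. Put
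\[
d':=\frac{d+D}2,\qquad\nu:=\frac{e^{-\lambda D}}{2D},\qquad\epsilon_h:=\ell\,\big(1-\mu([0,d'])\big)^{\lfloor(D-d')/(\ell h)\rfloor}.
\]
Since $\mu([0,d'])>0$, we have $\epsilon_h\to0$ as $h\to0$. Assume $\epsilon_h\le1/2$.

Condition on the pulses, and consider a pulse-free window of length $D$. Each node has at least $\lfloor(D-d')/(\ell h)\rfloor$ slots in the first $D-d'$ time units of the window. Such a slot is cleared within the window if its delay is at most $d'$. So, with probability at least $1-\epsilon_h$, every node has a slot in the window that is cleared within it.

Now divide $(r,r+s]$ into $\lfloor s/D\rfloor$ windows and a remainder. Each window is, independently, pulse-free and successful in this sense with probability at least $e^{-\lambda D}/2=\nu D$. Therefore
\[
\E\,k(r,r+s)^2\le(1-\nu D)^{\lfloor s/D\rfloor}\le2e^{-\nu s},
\]
and (\ref{mom}) holds with $b=\nu/2$ and $M=4/\nu$.

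Let $\T'$ be the operator with kernel $k'(r,t):=k(r,t)\one\{Y_r^D\le t-r\}$. Then $\T u\le\T^Du+\T'u$. On $\{Y_r^D\le s\}$ there is a pulse-free window of length $D$ in $(r,r+s]$, so
\[
\E\,k'(r,r+s)^2\le\min\{\epsilon_h,2e^{-\nu s}\}\le\sqrt{2\epsilon_h}\,e^{-\nu s/2}.
\]
For $\alpha\le\nu/8$, Lemma~1 with exponent $\nu/4$ gives $\|\T'u\|\le\eta\|u\|$, where $\eta^2:=32\sqrt{2\epsilon_h}/\nu^2$.

Apply Lemma~3(a) with $\gamma_1$, and then (\ref{pert}) with $y=\T^Du$, $w=\T u$ and $\xi=\T'u$. Since
\begin{equation}\label{tri}
\|u\|\le L\|\T u\|+\|(u-L\T u)_+\| ,
\end{equation}
we obtain (\ref{gain}) for all small $\alpha$, with
\[
\bar\gamma:=\frac{\gamma_1-\eta L(L+\gamma_1)}{1+\eta(L+\gamma_1)} .
\]
Choose $h^*$ such that $\epsilon_h\le1/2$ and $\bar\gamma>\gamma$ for all $h\le h^*$.

Consider Condition~2. Because $\bar\tau<h$, the slots are cleared independently, each with probability $\int e^{-\lambda\tau}\mu(d\tau)$. Hence $\E\,k(r,r+s)^2\le\varpi^{\lfloor(s-\bar\tau)_+/h\rfloor}$. Integration gives (\ref{mom}), with $bM$ equal to the large parenthesis in (\ref{cond2}). Thus (\ref{cond2}) reads $(L+\gamma)^2M<b$. Lemma~1 and (\ref{tri}) give (\ref{gain}) with $\bar\gamma:=\sqrt{(b-\alpha_0)/M}-L$, which exceeds $\gamma$ for small $\alpha_0$. \qed

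\textbf{Theorem 1.} Let Assumptions~1 and~2 hold, and let each network satisfy Condition~1 or Condition~2. Then there are $\sigma_i^*,\alpha,C>0$ with the following property. If $0<\sigma_i\le\sigma_i^*$ for all $i$, then no solution escapes in finite time, and
\[
U:=V(x)+\sum_{i=1}^N\big(W_i(e_i)^2+\chi_i\big)
\]
satisfies, for all $t\ge0$ and $v>0$,
\begin{equation}\label{main}
\E\,U(t)\le Ce^{-\alpha t}U(0),\qquad\Prob\Big(\sup_{s\ge0}e^{\alpha s}U(s)>v\Big)\le\frac{C\,U(0)}v .
\end{equation}
In particular, $\mathcal A$ is UGASp. Each $\sigma_i^*$ depends only on $\rho$ and the data of $\mathcal N_i$. The constants $\alpha$ and $C$ depend on the networks only through minima and maxima over $i$ of such local quantities.

\textbf{Proof:} Put $w_i:=W_i(e_i)$, $u_i:=W_i(\dot x_{pi})$, $H_i:=(u_i-L_iw_i)_+$ and $Z:=V(x)+\sum_i\chi_i$. By (\ref{chi}) and (\ref{diss}), almost everywhere,
\begin{equation}\label{Z}
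\dot Z\le-\rho Z+\sum_i(\gamma_i^2w_i^2-H_i^2).
\end{equation}

\emph{Step 1: finite horizons.} Let $\Phi(t):=\sup_{s\le t}Z(s)+\sum_i\int_0^t(H_i^2+w_i^2)$. By (\ref{Z}),
\[
\Phi(t)\le2Z(0)+\sum_i(2\gamma_i^2+1)\int_0^tw_i^2 .
\]
Proposition~1, with $k\le1$ and $u_i\le L_iw_i+H_i$, gives $\sum_iw_i(t)^2\le C_T(U(0)+\Phi(t))$ for $t\le T$, where $C_T$ is deterministic. By Gronwall's inequality, $x$, $e$ and $\chi$ have deterministic bounds on $[0,T]$. So there is no finite escape. Since $F$ is locally bounded, each $u_i$ is an input, and all norms below are finite.

\emph{Step 2: integral bounds.} Let $\alpha$ be the minimum of $\rho/2$ and the constants $\alpha_0$ of Proposition~2. Fix a network and drop its index. From (\ref{xi}), (\ref{mom}) and the independence of $k(r,\cdot)$ from $\F_r$,
\begin{equation}\label{xib}
\|\xi\|^2\le2Mw(0)^2+2\sigma(1+\rho M)\|\sqrt\chi\|^2 .
\end{equation}
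Proposition~1, (\ref{gain}) and (\ref{pert}) give $\bar\gamma\|w\|\le\|H\|+(L+\bar\gamma)\|\xi\|$. Put $\vartheta:=\gamma/\bar\gamma<1$ and $A:=\vartheta^2(L+\bar\gamma)^2/(1-\vartheta)$. Convexity of the square yields
\begin{equation}\label{wb}
\gamma^2\|w\|^2\le\vartheta\|H\|^2+A\|\xi\|^2 .
\end{equation}
Choose $\sigma^*:=\rho/[8A(1+\rho M)]$. Multiply (\ref{Z}) by $e^{\alpha t}$, integrate up to $S$, and insert (\ref{xib}) and (\ref{wb}) for every network. The result is
\[
\E\big[e^{\alpha S}Z(S)\big]+\sum_i\Big[(1-\vartheta_i)\|H_i\|^2+\frac\rho4\|\sqrt{\chi_i}\|^2\Big]\le Z(0)+2\sum_iA_iM_iw_i(0)^2 .
\]
Using (\ref{wb}) again, together with $u_i\le L_iw_i+H_i$, we find $C_1$ such that
\begin{equation}\label{C1}
\E\big[e^{\alpha S}Z(S)\big]+\sum_i\big(\|u_i\|^2+\|\sqrt{\chi_i}\|^2\big)\le C_1U(0).
\end{equation}

\emph{Step 3: pointwise bounds.} For a fixed network, put $\Lambda_r:=\sup_{s\ge0}e^{bs}k(r,r+s)^2$. Since $k(r,\cdot)$ is nonincreasing,
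\[
\Lambda_r\le1+b\int_0^\infty e^{bs}k(r,r+s)^2ds .
\]
So $\E\Lambda_r\le1+bM$, and $\Lambda_r$ is independent of $\F_r$. Proposition~1 and (\ref{CS}), with $b-\alpha\ge b/2$, give
\[
\tfrac13e^{\alpha t}w(t)^2\le\sigma e^{\alpha t}\chi(t)+\Lambda_0w(0)^2+\int_0^t\Lambda_re^{\alpha r}\Big(\frac2bu(r)^2+\sigma\rho\chi(r)\Big)dr .
\]
Put $t=S$, take expectations, sum over the networks and use (\ref{C1}). This gives
\[
\E\big[e^{\alpha S}U(S)\big]\le C\,U(0)
\]
for every bounded stopping time $S$. Only maxima of local constants have entered $C_1$ and $C$.

Taking $S=t$ proves the first bound in (\ref{main}). For the second, take $S=\min\{T,\inf\{s:e^{\alpha s}U(s)>v\}\}$, use the right-continuity of $U$, and let $T\to\infty$.

By the second bound, with probability at least $1-p$ we have $U(t)\le Ce^{-\alpha t}U(0)/p$ for all $t$. Since $U$ lies between two $\mathcal K_\infty$ functions of $|z|_{\mathcal A}$, all three parts of Definition~1 follow. \qed

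\subsection{Instability Beyond the Threshold}

We now take one network with one node, and $x=x_p\in\R^2$. A \emph{sample-and-hold strategy} is any nonanticipative rule with these two properties:
\begin{enumerate}
\item it sends finitely many packets in bounded time, each carrying a current or earlier sample of $x$;
\item the controller holds the received sample with the latest sampling time.
\end{enumerate}
The rule may be randomized, and it may observe the state, the pulses and the deliveries. Strategy A is an example.

Start from $x(0)\ne0$ and $e(0)=0$. Then $\hat x(t)=x(s(t))$, where $s(t)\le t$ is a nondecreasing step function. Every delivered packet has a pulse-free flight of length at least $d$. Therefore
\begin{equation}\label{lower}
\int_{s(t)}^tu(r)\,dr\ge\T^du(t)\qquad\text{for every input }u .
\end{equation}
In both constructions below, the polar angle $\varphi$ of $x$ is nondecreasing. The lag $\Delta(t):=\varphi(t)-\varphi(s(t))$ is then nonnegative and has only downward jumps. By plane geometry,
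\begin{equation}\label{geom}
|e|\ge|x|\sin\Delta\qquad\text{whenever }0\le\Delta\le\pi/2 .
\end{equation}
Assumption~2 will be verified with $V=|x|^2$, $W=|\cdot|$, $\varrho=0$ and $\mathcal E=\{0\}$. It then reads
\begin{equation}\label{planar}
2\langle x,f\rangle+\rho|x|^2+(|f|-L|e|)_+^2\le\gamma^2|e|^2 .
\end{equation}

\textbf{Theorem 2.} Let $\lambda,d>0$, $L\ge0$ and $\gamma>\Gamma(\lambda,d,L)$. There is a planar differential inclusion (\ref{loop}) that satisfies Assumption~2 with these $L,\gamma$ and some $\rho>0$, and has the following property. Under Assumption~1, for every delay law with least delay $d$, every sample-and-hold strategy, and every $x(0)\ne0$ with $e(0)=0$, some solution satisfies
\begin{equation}\label{div}
\liminf_{t\to\infty}\frac1t\ln|x(t)|>0\qquad\text{almost surely}.
\end{equation}

\textbf{Proof:} Take $B,u,y,H$ from Lemma~3(b) with $D=d$. Define $\delta>0$ by
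\[
\E\int_0^B(\gamma^2y^2-H^2)\,dt=3\delta B .
\]
For a small $\varepsilon>0$, put $\rho:=\delta\varepsilon^2\le1$, and let $F(x,e)$ be the set of all $f$ that satisfy (\ref{planar}). This set is convex and contains $-x$. The map $F$ has a closed graph and is locally bounded.

The solution consists of rounds of length $B$, possibly separated by pauses. The first round starts at time $0$, and every round starts with $\Delta\le1$. During a round, compute $u,y,H$ from the pulses that follow its start, and set
\[
\dot\varphi=\varepsilon u,\qquad\frac d{dt}\ln|x|=\varepsilon^2\Big(\frac{\gamma^2y^2-H^2}2-\delta\Big).
\]
If $\Delta>1$ at the end of a round, pause until $\Delta\le1$. During a pause, set $\dot\varphi=0$ and $\frac d{dt}\ln|x|=\varepsilon^2$. This defines an adapted path for all $t\ge0$.

We check that it is a solution. The functions $u,y,H$ have deterministic bounds on $[0,B]$, so $\Delta\le\pi/2$ at all times if $\varepsilon$ is small. During a round, (\ref{lower}) applied to $\dot\varphi$ gives $\Delta\ge\varepsilon y$. With (\ref{geom}),
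\[
|e|\ge\varepsilon|x|\big(y-O(\varepsilon^2)\big),\qquad|\dot x|\le\varepsilon|x|\big(u+O(\varepsilon)\big),\qquad
2\langle x,\dot x\rangle+\rho|x|^2=\varepsilon^2|x|^2(\gamma^2y^2-H^2-\delta).
\]
The implied constants are deterministic and do not depend on the strategy. Increasing $|e|$ only relaxes (\ref{planar}). So its left side minus its right side is at most $\varepsilon^2|x|^2(-\delta+O(\varepsilon))$, which is negative for small $\varepsilon$. During a pause, $|e|\ge|x|\sin1$, and (\ref{planar}) holds once $(2+\delta)\varepsilon^2+\varepsilon^4\le\gamma^2\sin^21$.

The rounds start at stopping times and do not overlap. By the strong Markov property of the pulses, the increments of $\ln|x|$ over successive rounds are i.i.d. They are bounded, with mean $\varepsilon^2\delta B/2$. During pauses, $\ln|x|$ grows at rate $\varepsilon^2$. By the strong law of large numbers, the lower limit in (\ref{div}) is at least $\varepsilon^2\min\{1,\delta/2\}$. This includes the case of a pause that never ends. \qed

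For $N$ networks, one can assign this system to one network and decoupled systems $\dot x_{pi}=-x_{pi}$ to the others. So $\gamma_i>\Gamma(\lambda_i,d_i,L_i)$ for a single index already rules out a general guarantee.

The solution in Theorem~2 depends on the pulses themselves. The next theorem removes this feature, at the cost of a stronger hypothesis. Put $Y:=Y_0^d$. This variable equals $d$ plus the sum of the inter-pulse gaps that precede the first gap longer than $d$. Hence
\begin{equation}\label{mgf}
\E\,e^{bY}=e^{(b-\lambda)d}\sum_{n\ge0}\Big(\lambda\int_0^de^{(b-\lambda)s}ds\Big)^n .
\end{equation}

\textbf{Theorem 3.} Let $\lambda,d,\gamma>0$ and $L\ge0$ satisfy
\begin{equation}\label{ode}
\lambda\int_0^de^{(2(L+\gamma)-\lambda)s}\,ds>1 .
\end{equation}
Then the conclusion of Theorem~2 holds with a single-valued, globally Lipschitz map $F$.

\textbf{Proof:} By (\ref{mgf}) and (\ref{ode}), we can choose $\gamma'\in(0,\gamma)$, $\kappa:=L+\gamma'$ and $0<\kappa'<\kappa$ such that $\E e^{bY}=\infty$ for some $b<2\kappa'$. Then $e^{2\kappa'B}\Prob(Y>B+d)$ is unbounded as $B\to\infty$. Put $\delta:=(\gamma^2-\gamma'^2)/4$, and choose $C_0>0$ such that
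\[
(2+\gamma's)^2\le(\gamma^2-2\delta)s^2+2C_0-1\qquad\text{for all }s\ge0 .
\]
Fix $B$ such that $\bar\zeta:=(e^{\kappa'B}-1)/\kappa$ satisfies
\begin{equation}\label{profit}
\delta\bar\zeta^2\,\Prob(Y>B+d)>C_0 .
\end{equation}

Let $J$ be the rotation by $\pi/2$, and let $\varepsilon>0$ be small. For $x\ne0$, put $v:=|e|/|x|$, $\zeta:=\min\{v/\varepsilon,\bar\zeta\}$ and $\psi(v):=\min\{1,(2-4v)_+\}$. Define
\[
F(x,e):=\varepsilon^2(\delta\zeta^2-C_0)\,x+\varepsilon(1+\kappa\zeta)\psi(v)\,Jx,\qquad F(0,e):=0 .
\]
The coefficients are Lipschitz in $v$ and constant for $v\ge1/2$, so $F$ is globally Lipschitz. For small $\varepsilon$ we have $|F|\le\varepsilon|x|(2+\kappa\zeta)$, while $|e|\ge\varepsilon|x|\zeta$. With $\rho:=\varepsilon^2$, the left side of (\ref{planar}) is therefore at most
\[
\varepsilon^2|x|^2\big[2\delta\zeta^2-2C_0+1+(2+\gamma'\zeta)^2\big]\le\gamma^2\varepsilon^2|x|^2\zeta^2\le\gamma^2|e|^2 .
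\]

Along the solution, $\dot\varphi=\varepsilon(1+\kappa\zeta)\psi(v)\ge0$. If $\Delta\in[\pi/6,\pi/2]$, then $v\ge1/2$ by (\ref{geom}), and $\dot\varphi=0$. So $\Delta\le\pi/6$ at all times.

Call $t\ge B+d$ \emph{blocked} if $Y^d_{t-B-d}>B+d$. In that case no packet is delivered in $[t-B,t]$. We claim that $\zeta(t)=\bar\zeta$ at every blocked time.

On $[t-B,t]$ the held value is constant, so $|\dot v|\le\varepsilon(1+v)(2+\kappa\bar\zeta)$. If $v\ge1/4$ somewhere in this interval, then $v(t)\ge1/8\ge\varepsilon\bar\zeta$ for small $\varepsilon$, and the claim holds. Otherwise $\psi=1$ throughout the interval. The function $\varsigma:=\varepsilon^{-1}\sin\Delta$ is then nondecreasing there, and $0\le\varsigma\le v/\varepsilon$. As long as $\varsigma\le\bar\zeta$, and for small $\varepsilon$,
\[
\dot\varsigma=(1+\kappa\zeta)\cos\Delta\ge(1+\kappa\varsigma)\sqrt{1-\varepsilon^2\bar\zeta^2}\ge\frac{\kappa'}\kappa(1+\kappa\varsigma).
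\]
So $\varsigma$ reaches $(e^{\kappa'B}-1)/\kappa=\bar\zeta$ within time $B$, which proves the claim.

The indicator of the blocked times is stationary and has finite-range dependence. Its time average thus tends almost surely to $\Prob(Y>B+d)$. Since $\frac d{dt}\ln|x|=\varepsilon^2(\delta\zeta^2-C_0)$, inequality (\ref{profit}) gives (\ref{div}). \qed

It remains to express these results in terms of the attack rate. For fixed $d,L,\gamma$, define
\[
\lambda^*:=\sup\{\lambda>0:\Gamma(\lambda,d,L)>\gamma\},\qquad\sup\emptyset:=0 .
\]

\textbf{Corollary 1.} Let $\gamma>0$, $L\ge0$ and $\bar\kappa:=L+\gamma$.

(a) If $\lambda<\lambda^*$, then Condition~1 can be met. If $\lambda>\lambda^*$, then Theorem~2 applies.

(b) We have $\lambda^*=\infty$ if and only if $d=0$, and $\lambda^*>0$ if and only if $\bar\kappa d<1$.

(c) Suppose that $0<2\bar\kappa d<e^{-1}$. Let $\lambda_-$ and $\lambda_+$ be the larger roots of $\lambda e^{-\lambda d}=2\bar\kappa$ and $\lambda e^{-\lambda d}=2\bar\kappa e^{-2\bar\kappa d}$, respectively. Then Theorem~3 applies for $\lambda>\lambda_+$, and
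\begin{equation}\label{sand}
\lambda_-\le\lambda^*\le\lambda_+\le\lambda_-+\frac{2\bar\kappa}{1-1/(\lambda_-d)} .
\end{equation}
In particular, as $d\to0$,
\[
\lambda^*d=\ln\frac1{2\bar\kappa d}+\ln\ln\frac1{2\bar\kappa d}+o(1).
\]

\textbf{Proof:} The case $d=0$ is immediate, so let $d>0$. Write $\Gamma(\lambda):=\Gamma(\lambda,d,L)$, and take $\alpha=0$ in (\ref{norm}).

(a) It suffices to show that, for $\lambda'>\lambda$,
\begin{equation}\label{mono}
\Gamma(\lambda')\le\frac{\Gamma(\lambda)}{\sqrt{1+p}},\qquad p:=e^{-\lambda d}\big(1-e^{-(\lambda'-\lambda)d/2}\big)^4 .
\end{equation}
Take any $\gamma_1>\Gamma(\lambda)$, and take $B,u,y$ from Lemma~3(b) for $\gamma_1$. Set $u=0$ after time $B$. Add an independent Poisson process of rate $\lambda'-\lambda$ on $\R$, and let $y'\ge y$ be the value of $\T^du$ for the combined pulses.

For $t\ge d$, consider the event that there is no original pulse in $(t-d,t]$, while each quarter of $(t-2d,t]$ contains an added pulse. It has probability $p$ and is independent of $y(t-d)$. On this event,
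\[
y'(t)=y'(t-d)+\int_{t-d}^tu(r)\,dr\ge y(t-d)+y(t).
\]
Hence $\E y'(t)^2\ge\E y(t)^2+p\,\E y(t-d)^2$. Integrating over $[0,B+d]$, we get
\[
\E\int_0^{B+d}(u-Ly')_+^2\le\E\int_0^B(u-Ly)_+^2<\gamma_1^2\,\E\int_0^By^2\le\frac{\gamma_1^2}{1+p}\,\E\int_0^{B+d}y'^2 .
\]
Lemma~3(a) forces $\Gamma(\lambda')\le\gamma_1/\sqrt{1+p}$. Letting $\gamma_1\downarrow\Gamma(\lambda)$ proves (\ref{mono}).

(b) For $\lambda>2\bar\kappa$, inequality (\ref{ode}) is equivalent to $\lambda e^{-\lambda d}<2\bar\kappa e^{-2\bar\kappa d}$, which holds for large $\lambda$. Whenever (\ref{ode}) holds, Theorems~1 and~3 together force $\Gamma(\lambda)\le\gamma$. Thus $\lambda^*<\infty$.

Next, $\Gamma(\lambda)\le(1/K(\lambda/2)-L)_+$. If $Ld<1$ and $c<(1/d-L)^2$, then $I(c)$ stays bounded as $\lambda\to0$. So $\Gamma(\lambda)\to(1/d-L)_+$ as $\lambda\to0$, and (\ref{mono}) gives the second claim.

(c) Since $\lambda_+>1/d>2\bar\kappa$, the argument in (b) shows that (\ref{ode}) holds for $\lambda>\lambda_+$. Hence $\lambda^*\le\lambda_+$.

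For the lower bound, put $b:=\lambda e^{-\lambda d}/2$. By (\ref{mgf}),
\[
\E\,e^{bY}-1=\frac{b\,(1-e^{(b-\lambda)d})}{\lambda e^{(b-\lambda)d}-b}\le1 .
\]
So the kernel of $\T^d$ satisfies (\ref{mom}) with $M=1/b$, and Lemma~1 gives $\|\T^du\|\le\|u\|/b$. For any $\gamma_1>\Gamma(\lambda)$, the input of Lemma~3(b) satisfies $\|u\|<(L+\gamma_1)\|\T^du\|$ with $S=B$. Therefore $L+\gamma_1>b$, and
\[
\Gamma(\lambda)\ge\tfrac12\lambda e^{-\lambda d}-L .
\]
The right side exceeds $\gamma$ for $1/d\le\lambda<\lambda_-$, so $\lambda^*\ge\lambda_-$.

Finally, $(\lambda_+-\lambda_-)d-\ln(\lambda_+/\lambda_-)=2\bar\kappa d$ and $\ln(\lambda_+/\lambda_-)\le(\lambda_+-\lambda_-)/\lambda_-$. These give the last inequality in (\ref{sand}). The expansion follows from $\lambda_\pm d-\ln(\lambda_\pm d)=\ln\frac1{2\bar\kappa d}+o(1)$. \qed

\section{Numerical Examples}\label{s4}

We compare the conditions using the constants of the example in \cite[Sec.~IV]{ZJS}. The comparison concerns the stability certificates, and applies to any closed loop that satisfies Assumption~2 with these constants.

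That example has $L=\gamma=10$ in its more demanding mode and a protocol constant $a=0.1$. Its waiting times are $0.016$ after a loss and $0.029$ otherwise. Its delays are exponential with parameter $100$ and are bounded by $0.012$. With the reported values $\varpi^0=0.5$ and $\varpi^1=26.8685$, Condition~3 of \cite{ZJS} requires $\lambda<1.15$.

First take Strategy B with $h=0.016$ and $\bar\tau=0.012$, and condition the exponential law on $[0,0.012]$. The mean delay is below $0.00483$. For $\lambda\le70$, Jensen's inequality gives $\int e^{-\lambda\tau}\mu(d\tau)\ge0.713$, so $\varpi\le0.3$. With $b=30$, the left side of (\ref{cond2}) is at most
\[
400\Big(\frac{0.7\,e^{0.84}}{1-0.3\,e^{0.48}}-1\Big)<860<900=b^2 .
\]
Thus every rate $\lambda\le70$ is tolerated with one packet in flight, using the shorter waiting time of \cite{ZJS} as the slot length.

Next take Strategy A. The exponential law has $d=0$, whether or not it is truncated. So every attack rate is tolerated, with a slot length that depends on the rate.

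Finally, add a propagation time $d=0.001$ to every delay. Then (\ref{sand}) gives $4784<\lambda^*<4835$, and the same bounds hold for every delay law with this least delay. Above $4835$, the Lipschitz system of Theorem~3 diverges under every sample-and-hold strategy.

\section{Conclusion}\label{s5}

For closed loops that satisfy the dissipation inequality (\ref{diss}), the tolerable rate of Pp-DoS attacks is given by the entropy formula (\ref{Gamma}). It depends on the delay law only through the least delay. Below this rate, a decentralized Zeno-free event-triggered strategy gives exponential bounds in the mean and in probability. Above it, no sample-and-hold strategy stabilizes the whole class.

Some limitations remain. The case $\lambda=\lambda^*$ is not decided. The exact converse uses a differential inclusion; for Lipschitz differential equations and small $d$, the critical rate is located only within the interval in (\ref{sand}). The converse does not cover predictive receivers or a redesign of the controller. Finally, Strategy A may need short slots at high attack rates, and it relies on a delay law that does not depend on the load. Finding the critical rate for congested networks is a natural next problem.

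\end{document}
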